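# The Amalgamation Complexity of Probabilistic Learning under Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic learner that obeys a monotonicity constraint can often be made more reliable by combining several of its hypotheses into one. Meyer asked whether the effort of this amalgamation can measure the power of probabilistic learning of indexed families. We measure the effort by the *width*, the number of languages that enter one hypothesis through an arbitrary Boolean function. For rational $p<q<1$, we ask which width is necessary and sufficient to raise the success probability from $p$ to $q$ when the given learner outputs at most $n$ hypotheses.

For conservative learning with $p>1/2$ and $n\ge3$, the answer is exactly $\lceil\log\frac{q}{1-q}/\log\frac{p}{1-p}\rceil$. For proper strong-monotonic learning with $p>1/2$, it is $(1+o(1))\log n/\log\frac{p}{1-p}$, provided the combinations are written out explicitly. For monotonic learning with $p>2/3$ and $q>3/4$, it is $\Theta(n^{1/r})$, where $r=\lceil1/(1-p)\rceil-3$. The first and third answers are unchanged if the combinations may be indexed in any uniformly recursive way.

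As consequences, the class preserving monotonic hierarchy is strict throughout $[1/2,1]$. Moreover, for $2/3<p<1$, exactly the Peano-complete oracles can replace the coin in proper strong-monotonic learning, contrary to a conjecture of Meyer.

# 1 Introduction, Preliminaries and Results

## 1.1 Introduction

### 1.1.1 Motivation

In Gold's model [7], a machine reads an enumeration of a language and has to converge to a description of it. We consider indexed families of languages (cf. [2, 15]) and three constraints on the intermediate hypotheses. A *conservative* learner gives up only refuted hypotheses (Angluin [2]). A *strong-monotonic* learner never withdraws an element (Jantke [8]). A *monotonic* learner never withdraws an element of the target language (Wiehagen [14]).

A randomized algorithm is usually made reliable by running a few copies and taking a vote. Under these constraints the vote is unsafe. For example, when the copies are evenly divided about an element, one faulty copy can move that element into the majority hypothesis and out again. We determine what has to replace the vote, and what the replacement costs.

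### 1.1.2 Probabilistic Inference and Amalgamation

Amalgamation of hypotheses goes back to Case and Smith [4]. Pitt [13] used it to convert probabilistic learners into teams. Probabilistic learning of indexed families under the three constraints was developed by Meyer [10, 11, 12]; we quote theorem numbers from the dissertation [12].

Meyer found two contrasting situations. If the learner must use the indices of the given family, then arbitrarily small error probabilities add power. If it may construct new languages, then the coin can be removed for $p>1/2$ in the conservative and strong-monotonic cases, and for $p>2/3$ in the monotonic case (Theorems 2.3.8, 2.3.10 and 2.3.12). These simulations form unions and intersections of unboundedly many hypotheses.

Meyer measured the gap between the two situations by oracles. That measure is coarse. It assigns the degree of the halting problem to conservative and to monotonic learning alike, for every $p<1$ above the threshold (Corollary 3.1.17). The dissertation closes by asking whether *amalgamation complexity*, the construction effort of a deterministic simulation, could serve as a measure. It mentions initial work by Fritzsche, which we have not seen. We know of no earlier nontrivial bounds on the number of languages that must be combined.

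We allow the simulating machine any success probability $q>p$, and obtain a measure that depends on both the constraint and $p$. The corresponding question in PAC learning, how many weak hypotheses a boosting algorithm must aggregate, is studied by Freund [6] and Alon et al. [1].

Several ingredients come from earlier work. The device of indices that look equal until a diagonal computation halts, together with a learner that keeps some probability in reserve, is Meyer's (Theorems 2.1.1 and 2.2.2). Our monotonic simulation uses a counter of the kind introduced for data structures by Bentley and Saxe [3]. We also use theorems of Frankl [5] and Jockusch [9].

## 1.2 Preliminaries

### 1.2.1 Standard definitions

Languages are subsets of $\mathbb N$, and $[m]=\{1,\dots,m\}$. Let $(\varphi_e)$ be an acceptable numbering with running times $\Phi_e$, and let $\mathcal K=\{e\mid\varphi_e(e)\downarrow\}$. An oracle $B$ is *Peano-complete* if any two disjoint r.e. sets are separated by a $B$-recursive set. Every $B\ge_T\mathcal K$ is Peano-complete. By Jockusch [9], so is every $B$ that computes a bounded total function $g$ with $g(e)\ne\varphi_e(e)$ for all $e\in\mathcal K$.

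A *hypothesis space* is a sequence of languages with uniformly decidable membership. An *indexed family* $\mathcal L=(L_i)$ is such a sequence of nonempty languages. In set-theoretic expressions, a hypothesis stands for the language it denotes. A *text* for $L$ is an infinite sequence $\tau$ with range $L$, and $\tau_x$ is its initial segment of length $x+1$. A hypothesis is *refuted* once a datum outside it has appeared.

A *probabilistic inductive inference machine* (PIM) reads one datum per step. In each step it may draw from a finite distribution with rational probabilities, and it may output a hypothesis. Each step terminates. Hence the distribution of its behavior on a finite input can be computed. A machine with a fair coin simulates such draws with a delay, which affects none of the notions below. An IIM is a PIM that makes no draws.

A run on a text for $L$ is *$\mu$-successful* if it converges to a hypothesis for $L$ and satisfies the condition $\mu$:

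- COV: the hypothesis is changed only after it has been refuted.
- SMON: $H\subseteq H'$ whenever $H'$ is output after $H$.
- MON: $H\cap L\subseteq H'$ whenever $H'$ is output after $H$.

A PIM *$\mu$-identifies $\mathcal L$ with probability $p$* if it is $\mu$-successful with probability at least $p$ on every text for every member of $\mathcal L$. We write $\mathcal L\in E\mu_{prob}(p)$ if this is possible with $\mathcal L$ itself as hypothesis space (*proper* learning). We write $\mathcal L\in\mu_{prob}(p)$ if it is possible with some space that has the same range as $\mathcal L$ (*class preserving* learning). The letter $\lambda$ stands for the prefix $E$ or the empty prefix $\varepsilon$.

A machine is *$n$-bounded* if each run outputs at most $n$ hypotheses, immediate repetitions not counted. This defines the subclasses $\lambda\mu^n_{prob}(p)$. The value $n=*$ imposes no bound.

We often use the following inequality for a random variable $Y$ with values in $[0,1]$:
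$$\Pr(Y\ge\eta)\ \ge\ \mathbb E[Y]-\eta.\tag{1}$$

### 1.2.2 The key definitions

**Definition 1.2.1.** A *$k$-amalgam* over $\mathcal L$ consists of indices $i_1,\dots,i_l$ with $l\le k$ and a function $f:\{0,1\}^l\to\{0,1\}$. It denotes the language
$$\{x\mid f(\chi_{L_{i_1}}(x),\dots,\chi_{L_{i_l}}(x))=1\}.$$

(A) $\mathcal L\in E\mu^{[k]}(q)$ iff some PIM that outputs $k$-amalgams over $\mathcal L$ $\mu$-identifies $\mathcal L$ with probability $q$.

(B) $\mathcal L\in\mu^{[k]}(q)$ iff some PIM $\mu$-identifies $\mathcal L$ with probability $q$ with respect to a hypothesis space in which every language is denoted by some $k$-amalgam over $\mathcal L$.

In (B), the amalgam need not be computable from the hypothesis. In particular, $\mu_{prob}(q)\subseteq\mu^{[1]}(q)$. Neither part limits memory, running time or mind changes. We call $k$ the *width*.

**Definition 1.2.2.** The *amalgamation complexity* $\mathrm{am}_{\lambda\mu}(p,q,n)$ is the least $k\ge1$ with
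$$\lambda\mu^n_{prob}(p)\subseteq\lambda\mu^{[k]}(q).$$
It is $\infty$ if there is no such $k$.

An upper bound for $\lambda=E$ also holds for $\lambda=\varepsilon$, since it can be applied to the class preserving space in place of $\mathcal L$. A family in $E\mu^n_{prob}(p)\setminus\mu^{[k]}(q)$ gives a lower bound for both prefixes.

### 1.2.3 Blocks and attacks

All our separating families consist of the language $\{0\}$ and one *block* of languages for each pair $(e,e')$. Different blocks use disjoint sets of nonzero points, and every point reveals its block. We therefore describe learners on one block only.

Each construction has an effectively numbered list of *attacks*. A block is *opened* if $e\in\mathcal K$. It is *attacked* if, in addition, $\varphi_{e'}(e')$ is the number of an attack. Initially the block has only its *visible* points. Opening may add new points to its languages. An attack may add further new points and new languages.

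A new point carries the relevant running times in its code: $\Phi_e(e)$ for an opening, and also $\Phi_{e'}(e')$ for an attack. So does the index of a new language. Codes with incorrect running times belong to no language, and unused indices denote $\{0\}$. Thus membership is uniformly decidable. A *marker* for a language is a new point that belongs to this language alone and reveals its index.

**Lemma 1.2.3.** Let $B$ be recursive, or let $B$ be not Peano-complete and the list of attacks finite. Suppose that a $B$-recursive *search* halts on every block that is not opened. Suppose that a $B$-recursive *rule* names an attack for every opened block on which the search halts. Then there is a block on which the search halts and which undergoes exactly the attack named for it.

PROOF. Fix $e'$. The set of all $e$ for which the search halts on $(e,e')$ is r.e. in $B$ and contains $\overline{\mathcal K}$. Since $\mathcal K\not\le_TB$, it contains some $e\in\mathcal K$, and $B$ can find one. Let $g(e')$ be the number of the attack named for this block.

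The function $g$ is total, and it is either recursive or bounded and $B$-recursive. In both cases $g(e')=\varphi_{e'}(e')$ for some $e'$. In the first case take an index of $g$, and in the second apply Jockusch's theorem. ⋄

## 1.3 Results

**Main Theorem.** Let $p<q<1$ be rational. Asymptotic statements refer to $n\to\infty$ with $p$ and $q$ fixed.

(a) If $p>1/2$, and $n\ge3$ or $n=*$, then for both prefixes
$$\mathrm{am}_{\lambda COV}(p,q,n)=\left\lceil\frac{\log(q/(1-q))}{\log(p/(1-p))}\right\rceil.$$

(b) If $p>1/2$, then
$$\mathrm{am}_{ESMON}(p,q,n)=(1+o(1))\,\frac{\log n}{\log(p/(1-p))}.$$

(c) If $p>2/3$ and $q>3/4$, then for both prefixes
$$\mathrm{am}_{\lambda MON}(p,q,n)=\Theta(n^{1/r}),\qquad r=\left\lceil\frac1{1-p}\right\rceil-3.$$

The lower bounds in (b) and (c) remain true if the simulating machine has any oracle that is not Peano-complete.

The three parts are proved in Sections 2.1, 2.3 and 2.4. By (a), width $k$ raises the odds of success to their $k$-th power, and no further. By (b), the smallest gain in probability costs asymptotically as much as raising the probability to any fixed $q<1$. In (c), the width is linear for $p\in(2/3,3/4]$, of order $\sqrt n$ for $p\in(3/4,4/5]$, of order $\sqrt[3]n$ for $p\in(4/5,5/6]$, and so on.

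Part (b) needs explicit amalgams. With free indexing, the width for strong-monotonic learning drops to $\lfloor p/(2p-1)\rfloor$ for $q$ near $1$ (Theorem 2.3.3). For monotonic learning with $2/3<p<q\le3/4$, we prove only the bounds $\Omega(n^{1/3})$ and $O(n)$.

# 2 Amalgamation Complexity

Throughout this part, $p$ and $q$ are rational, $p<1$, and $\delta=(1-p)/p$. The letter $\eta$ denotes a small positive rational number.

## 2.1 Conservative Probabilistic Learning

**Theorem 2.1.1.** Let $p>1/2$, $k\ge1$ and $q_k=p^k/(p^k+(1-p)^k)$. Then $ECOV_{prob}(p)\subseteq ECOV^{[k]}(q_k)$.

PROOF. Let $P$ identify $\mathcal L$ properly and conservatively with probability $p$. We may force every run of $P$ to keep its hypothesis until it is refuted, since this does not affect successful runs. Let $\tau$ be a text for $L\in\mathcal L$, and consider $k$ independent copies of $P$.

At step $x$, issue a *ticket* for each joint history of the copies on $\tau_x$ in which all copies have a hypothesis and at least one hypothesis is new. The *weight* of the ticket is the probability of this history. Its *label* is the intersection of the $k$ hypotheses. Only finitely many tickets are issued per step, and we order them by issue.

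A joint run passes through at most one ticket whose label contains $L$, because afterwards no copy changes its mind. If that label properly contains $L$, then all copies fail. If all copies succeed, then the run passes through a ticket with label $L$. Consequently:

- the tickets with label $L$ have total weight at least $p^k$;
- the tickets whose label properly contains $L$ have total weight at most $(1-p)^k$.

Set $c=p^k+(1-p)^k$. A run of the new machine is either free or holds one ticket. Initially it is free. The *load* of a ticket is $c$ times the probability that it is held.

**PIM $Q$**, at step $x$:

(A) A run whose ticket has a refuted label becomes free.

(B) The free probability is distributed over the unrefuted tickets in order of issue. Each is loaded up to its weight before the next receives anything.

(C) A run that takes a ticket outputs its label.

**end**

All loads are rational and computable from $\tau_x$, so a free run can realize (B) by one draw. Every run is conservative, and a run that takes a ticket with label $L$ succeeds.

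If every ticket with label $L$ is eventually full, the success probability is at least $p^k/c$. Otherwise, fix one that is never full. No later ticket ever receives load, and from its issue onward no run is free at the end of a step. Eventually every earlier ticket whose label does not contain $L$ is refuted. The whole load $c$ then lies on labels containing $L$, and at least $c-(1-p)^k=p^k$ of it lies on the label $L$. ⋄

**Theorem 2.1.2.** Let $p>1/2$ and $q>q_k$. Then $ECOV^3_{prob}(p)\not\subseteq COV^{[k]}(q)$.

PROOF. The assumption says that $q\delta^k>1-q$. Write $p=m/(m+d)$ with $d\ge k$, and set
$$\gamma=\frac{\binom{m-k}{d-k}-1}{\binom md}.$$
As $m$ and $d$ grow, $\gamma$ tends to $\delta^k$. Fix $m,d,\eta$ with $(q-\eta)\gamma>1-q$.

A block has languages $X_1,\dots,X_m$, each containing all the visible points $a_0,a_1,\dots$. Opening gives each $X_j$ a marker. It also adds a point $x_S$ for every $d$-element set $S\subseteq[m]$, with $x_S\in X_j$ iff $j\in S$. The attack $(y,S)$ adds the language $Y=\{a_0,\dots,a_y,x_S\}$.

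Our learner draws $j\in[m+d]$ uniformly and outputs $X_j$ if $j\le m$. Whenever it has no hypothesis or a refuted one, it acts as follows. If it has seen the marker of $X_i$, it outputs $X_i$. Otherwise it outputs $Y$, provided a step-by-step simulation has revealed the attack and the set of data equals $Y$.

This learner is conservative and $3$-bounded. In a block that is not opened, only the values $j>m$ fail. In an opened block, no value fails on any $X_i$, and only the values $j\in S$ fail on $Y$. So it succeeds with probability at least $p$.

Suppose that $Q$ witnesses membership in $COV^{[k]}(q)$. Search for $y$ such that, with probability at least $q-\eta$, the hypothesis of $Q$ after $a_0,\dots,a_y$ contains $a_0,\dots,a_{y+1}$. This search halts if the block is not opened. The rule names $(y,S^*)$, where $S^*$ maximizes the probability that the hypothesis contains these points and $x_{S^*}$. Take a block given by Lemma 1.2.3.

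On this block, such a hypothesis $H$ is a Boolean combination of at most $k$ of the languages $X_1,\dots,X_m,Y$. Suppose that $S\ne S^*$ contains all $j$ for which $X_j$ is used. Then $x_S$ and $a_{y+1}$ lie in exactly the same languages used, and hence $x_S\in H$. This holds for at least a fraction $\gamma$ of all sets $S$.

By the choice of $S^*$, the hypothesis contains $Y\cup\{a_{y+1}\}$ with probability at least $(q-\eta)\gamma>1-q$. All these runs fail on any text for $Y$ that begins with $a_0,\dots,a_y$, a contradiction. ⋄

Since $q_k\ge q$ iff $(p/(1-p))^k\ge q/(1-q)$, part (a) of the Main Theorem follows.

## 2.2 Tree Families

The other two lower bounds share one idea. We lead the learner through many rounds. A hypothesis of small width mentions languages from only a few of them, so it must forget long stretches of the past. We then insert a point that can be retained only by remembering such a stretch. A branching tree prevents the learner from using the languages of future rounds.

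Fix $m,T,D$. A *node* is a sequence over $[D]$ of length at most $T+1$, and a *leaf* is a node of length $T+1$. We write $u\preceq v$ if $u$ is a prefix of $v$. The longest common prefix is $u\wedge v$, and $\beta|t$ is the prefix of $\beta$ of length $t$.

A *tree block* has a visible point $a_v$ for each node $v$, and *column languages* $X_{v,j}$ for $j\in[m]$. The visible part of $X_{v,j}$ is
$$\mathrm{Path}(v)=\{a_u\mid u\preceq v\}.$$
A *pattern* $\pi$ assigns a subset of $[m]$ to each *time* $0,\dots,T+1$. When a point $x_{\beta,\pi}$ is added for a leaf $\beta$, it is placed by the rule
$$x_{\beta,\pi}\in X_{v,j}\iff j\in\pi(|v\wedge\beta|).\tag{2}$$
For $C,Z\subseteq[m]$ and $1\le a\le b\le c\le T$, define the pattern
$$[C,Z;a,b,c](t)=\begin{cases}\emptyset,&t<a,\\ C,&a\le t\le b,\\ C\setminus Z,&b<t\le c,\\ [m],&t>c.\end{cases}$$
The *step pattern* $[C;a]$ is $[C,\emptyset;a,T,T]$. For all these patterns, $x_{\beta,\pi}$ belongs to $X_{\beta,1}$.

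**The tree search.** Let $Q$ identify a family of tree blocks with probability $q$. For each node $v$ of length at most $T$, construct a sequence $\sigma_v$ with range $\mathrm{Path}(v)$. Start from the sequence of the parent, or from the empty sequence at the root. Append $a_v$ one or more times until, with probability at least $q-\eta$, the visible points of the block in the hypothesis of $Q$ are exactly $\mathrm{Path}(v)$.

This search halts if the block is not opened. The finitely many hypotheses that $Q$ can hold after the sequences $\sigma_v$ are called *recorded*.

Suppose that each recorded hypothesis has been assigned a *list* of at most $\kappa$ column languages. For a leaf $\beta$ and a run on $\sigma_{\beta|T}$, let $H_t$ be the hypothesis after $\sigma_{\beta|t}$, for $1\le t\le T$. Round $t$ is *sharp* if $H_t$ has visible part $\mathrm{Path}(\beta|t)$ and its list contains no $X_{u,j}$ with $u\succeq\beta|(t+1)$.

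**Lemma 2.2.1.** If $D\ge\kappa/\eta$, one can compute from these data a leaf $\beta$ for which every round is sharp with probability at least $q-2\eta$.

PROOF. Choose $\beta|1$ arbitrarily. Given $\beta|t$, each list meets the subtrees of at most $\kappa$ children of $\beta|t$. Continue with a child whose subtree is met by the list of $H_t$ with probability at most $\kappa/D$. ⋄

A *description* of a recorded hypothesis is a Boolean combination of the languages in its list that agrees with it on the visible points of the block. Given descriptions and a leaf $\beta$, let $h_t(\pi)\in\{0,1\}$ be the value that the description of $H_t$ assigns to $x_{\beta,\pi}$ according to (2). This value is defined whether or not the point is ever added.

If round $t$ is sharp, then $h_t$ depends only on the times in
$$I_t=\{|u\wedge\beta| : X_{u,j}\text{ is in the list of }H_t\}\subseteq\{0,\dots,t\}.$$
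A *chain of length $R$* is a sequence $t_0<\dots<t_R$ of sharp rounds such that $I_{t_{i+1}}$ is disjoint from the interval $[t_0,t_i]$ for all $i<R$. For a chain, set
$$\mathcal A_i=\{C\subseteq[m]\mid h_{t_i}([C;t_0])=1\}.$$
A set $Z$ *breaks the chain at $C$* if $C\in\mathcal A_i$ and $C\setminus Z\notin\mathcal A_{i+1}$ for some $i<R$.

**Lemma 2.2.2.**

(a) Any $(\kappa+2)^R$ sharp rounds of a run contain a chain of length $R$.

(b) $[m]\in\mathcal A_0$, and $\emptyset\notin\mathcal A_i$ for all $i$.

(c) Let $Z$ break the chain at $C$ with index $i$, and let $t_R\le c\le T$. Then $\pi=[C,Z;t_0,t_i,c]$ satisfies $h_{t_i}(\pi)=1$ and $h_{t_{i+1}}(\pi)=0$.

PROOF. (a) The case $R=0$ is trivial. For $R+1$, divide the rounds into $\kappa+2$ consecutive groups of equal size. By induction, each of the first $\kappa+1$ groups contains a chain of length $R$. For $t$ in the last group, $I_t$ misses the interval spanned by one of these chains. Append $t$ to that chain.

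(b) By (2), the pattern $[[m];t_0]$ produces the same memberships as the point $a_{\beta|t_0}\in H_{t_0}$. The pattern $[\emptyset;t_0]$ produces no membership in the list of $H_{t_i}$. Neither does the point $a_{\beta|(t_i+1)}$, which is not in $H_{t_i}$.

(c) The pattern $\pi$ agrees with $[C;t_0]$ on $I_{t_i}$, and with $[C\setminus Z;t_0]$ on $I_{t_{i+1}}$. ⋄

We say that a run *drops* $\pi$ if $h_t(\pi)=1$ and $h_{t'}(\pi)=0$ for some rounds $t<t'$.

## 2.3 Strong-monotonic Probabilistic Learning

Let $P$ identify $\mathcal L$ properly and strong-monotonically with probability $p$. Every finite sequence from a language extends to a text for it. Hence:

(∗) If $\mathrm{range}(\sigma)\subseteq L'\in\mathcal L$, then the probability that $P$ holds, after $\sigma$, a hypothesis not contained in $L'$ is at most $1-p$.

**Theorem 2.3.1.** If $1/2<p<q<1$, then $\mathrm{am}_{ESMON}(p,q,n)\le(1+o(1))\log n/\log(1/\delta)$.

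PROOF. Let $P$ be $n$-bounded. Choose $\eta<p-1/2$ so small that
$$\theta=\eta+\frac{1-p}{p-\eta}<1.$$

**PIM $Q$** works in phases.

(A) Wait until $P$ holds an unrefuted hypothesis with probability at least $p-\eta$. Let $\Delta$ be the distribution of this hypothesis, conditioned on being unrefuted. Start a phase by drawing $k$ indices independently from $\Delta$.

(B) While the refuted indices have $\Delta$-probability at most $\eta$, output the intersection of the unrefuted indices drawn, if there are any.

(C) When that probability exceeds $\eta$, the phase is completed. Return to (A).

**end**

Fix a text for $L\in\mathcal L$. The phases depend only on the text. For each completed phase, with probability more than $\eta/2$, the hypothesis of $P$ at its start is unrefuted then and refuted at its completion. For a single run of $P$ this happens in at most $n$ phases. Hence at most $2n/\eta$ phases are completed. Each wait in (A) is finite, so there is a last phase, which never ends.

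Call an index *durable* for a phase if it is unrefuted at every execution of (B) in that phase. Let $L'\in\mathcal L$ contain the data available at the start of the phase. By (∗), one draw is durable and contained in $L'$ with probability at least $1-\theta$. So, with probability at least $1-\theta^k$, some draw has both properties. In that case all outputs of the phase are contained in $L'$.

For a completed phase, apply this with $L'$ equal to each of the $k$ draws of the next phase. These draws are independent of the present ones. For the last phase, apply it with $L'=L$. All these events hold except with probability at most $(2n/\eta+1)k\theta^k$.

When they hold, the outputs increase both within and between phases. The last output is an intersection of supersets of $L$ and is contained in $L$, so it equals $L$. The error is at most $1-q$ for some $k=(1+o(1))\log n/\log(1/\theta)$. Finally, $\theta\to\delta$ as $\eta\to0$. ⋄

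**Theorem 2.3.2.** If $1/2<p<q<1$, then $\mathrm{am}_{ESMON}(p,q,n)\ge(1-o(1))\log n/\log(1/\delta)$. This holds even if the simulating machine has an oracle that is not Peano-complete.

PROOF. A *random set of density $s$* contains each $j\in[m]$ independently with probability $s$. Since $q\delta>1-p>1-q$, every sufficiently small $\eta$ satisfies
$$\rho:=\delta-2\eta\ge\eta,\qquad(q-6\eta)(\delta-4\eta)-\eta>1-q.\tag{3}$$
By the law of large numbers, there is $c_0\ge1$ with the following property. If $|C|>c_0$, then a random set of density $\eta$ contains at least $\eta|C|/2$ elements of $C$ with probability at least $\rho$.

Given $k$, set
$$R=\Big\lceil\frac2\eta\ln k\Big\rceil+c_0,\quad w=\Big\lceil\frac{(k+2)^R}\eta\Big\rceil,\quad\zeta=\rho^k\eta^{c_0},\quad N=\Big\lceil\frac{\ln(1/\eta)}{\eta^2\zeta}\Big\rceil.$$
Let $T=\lceil1/\eta\rceil Nw$ and $D=\lceil k/\eta\rceil$. Divide the rounds into consecutive *windows* of $w$ rounds, and the windows into consecutive *epochs* of $N$ windows. Choose $m$ so large that a random set of density at most $\delta-\eta$ has more than $\delta m$ elements with probability at most $\eta/T$.

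We use tree blocks in which opening adds nothing. An attack consists of a leaf $\beta$ and, for each window $\nu$, sets $Z_\nu\subseteq S_\nu\subseteq[m]$ such that
$$|S_\nu|\le\delta m,\qquad Z_1\subseteq Z_2\subseteq\cdots.$$
Its patterns are the constant pattern $[m]$ and all $[C,Z_\nu;a,b,c]$, where $C\subseteq S_\nu$, the rounds $a\le b$ lie in window $\nu$, and $c$ is the last round of that window. The attack adds $x_{\beta,\pi}$ for each of its patterns.

**Claim 1.** The family belongs to $ESMON^n_{prob}(p)$ for $n=3(T+2)$.

*Proof of the claim.* With probability $p$, the learner chooses a uniformly random column $j$. While it has seen only visible points, it outputs $X_{u,j}$, where $u$ is the longest node seen. With probability $1-p$, it stays silent during this period.

Once a new point appears, the learner knows all languages of the block as finite sets. From then on, it outputs the set of data whenever this set is a language of the block and properly contains the current hypothesis, if there is one.

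In a block that is not attacked, all runs that chose a column succeed. Now let the target be $X_{v,i}$ in an attacked block. A new point must appear, because of the constant pattern. Thus the silent runs succeed.

Let $t=|v\wedge\beta|$, and let $S=S_\nu$ for the window $\nu$ containing $t$. Use the first window if $t=0$, and the last if $t=T+1$. Suppose that $j\notin S$ and that $x_{\beta,\pi}\in X_{u,j}$ for some $u\preceq v$ and some nonconstant $\pi$. The window $\nu'$ of $\pi$ has begun by time $t$. It cannot contain $t$, since $j\notin S$. Hence $\pi(t)=[m]$, and the point belongs to the target. Moreover, $Z_{\nu'}\subseteq S$, so column $j$ never loses the point.

For $j\notin S$, the initial hypotheses are therefore increasing subsets of the target, and the run succeeds. The probability of failure is at most $p\delta=1-p$.

There are at most $T+2$ initial hypotheses. The later ones form a strictly increasing sequence whose nodes lie on one path. At a node $u$ whose time $t=|u\wedge\beta|$ lies in window $\nu$, all columns outside $S_\nu$ are equal. A column $j\in S_\nu$ is the only one at $u$ that contains the point with pattern $[\{j\},Z_\nu;t,t,c]$. At times $0$ and $T+1$, all columns are equal. So each node contributes at most two later hypotheses. This proves Claim 1.

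Suppose that $Q$ outputs $k$-amalgams and identifies the family strong-monotonically with probability $q$. Perform the tree search. The list of a recorded amalgam consists of the column languages of the block that it mentions. Its description is obtained by substituting $0$ for all other languages. This description is correct at every point of the block, whichever attack occurs. Choose $\beta$ by Lemma 2.2.1, with $\kappa=k$.

A chain has *type I* if there is a set $C$ with $|C|\le k$ at which a random set of density $\eta$ breaks it with probability at least $\rho$. It has *type II* if there is a set $C$ with $|C|\le c_0$ at which a random set of density $\rho$ breaks it with probability at least $\rho$.

**Claim 2.** Every chain of length $R$ has type I or type II.

*Proof of the claim.* Assume that it has neither type. Let $C_0$ be the set of columns occurring in the list of $H_{t_0}$. Then $|C_0|\le k$, and $C_0\in\mathcal A_0$ because $[m]\in\mathcal A_0$.

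Let $C_i\in\mathcal A_i$ with $i<R$ be given. It is nonempty by Lemma 2.2.2(b).

- If $|C_i|>c_0$, then some $Z$ contains at least $\eta|C_i|/2$ elements of $C_i$ and does not break the chain at $C_i$. Otherwise the chain would have type I.
- If $|C_i|\le c_0$, then some $Z$ meets $C_i$ and does not break the chain at $C_i$. Otherwise the chain would have type II.

In either case $C_{i+1}=C_i\setminus Z$ belongs to $\mathcal A_{i+1}$. After $\lceil(2/\eta)\ln k\rceil$ steps the size is at most $c_0$, and within $c_0$ further steps it is $0$. This contradicts Lemma 2.2.2(b) and proves Claim 2.

**Claim 3.** There is an attack with leaf $\beta$ such that, with probability greater than $1-q$, the run drops one of its patterns.

*Proof of the claim.* By (1), each window has at least $\eta w$ sharp rounds with probability at least $q-3\eta$. It then contains a chain of length $R$. By (1) again, each epoch has at least $2\eta N$ such windows with probability at least $q-5\eta$.

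Say that an epoch has type I, or type II, for a run if at least $\eta N$ of its windows contain a chain of that type. There is an epoch $i$ which is the *first* epoch of type I with probability at most $\eta$. Hence, with probability at least $q-6\eta$, either an epoch before $i$ has type I or epoch $i$ has type II. Call such runs *exposed*.

We choose an attack at random. Let $Z'\subseteq Z''$ be random sets of densities $\eta$ and $\rho$. For each window, take a further independent random set $G_\nu$.

- Before epoch $i$, let $Z_\nu=Z'$, and let $G_\nu$ have density $\rho$.
- From epoch $i$ onward, let $Z_\nu=Z''$, and let $G_\nu$ have density $\eta$.

Set $S_\nu=Z_\nu\cup G_\nu$. Its density is at most $\delta-\eta$, so all size bounds hold with probability at least $1-\eta$.

Fix an exposed run and an epoch witnessing this. In each of the at least $\eta N$ relevant windows, fix a chain and a set $C_\nu$ witnessing its type. By (1), with probability at least $\rho-\eta$, the set $Z_\nu$ breaks the chain at $C_\nu$ in at least $\eta^2N$ of these windows.

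Given $Z'$ and $Z''$, the events $C_\nu\subseteq G_\nu$ are independent, and each has probability at least $\zeta$. So one of them occurs in a window with a broken chain with probability at least $1-(1-\zeta)^{\eta^2N}\ge1-\eta$. By Lemma 2.2.2(c), the run then drops a pattern of the attack.

Thus each exposed run drops a pattern with probability at least $(\rho-\eta)(1-\eta)\ge\delta-4\eta$. Average over the runs, and subtract $\eta$ for the choices that violate a size bound. By (3), Claim 3 follows.

The rule tries the finitely many attacks and names one as in Claim 3. On a block given by Lemma 1.2.3, $Q$ withdraws a point with probability greater than $1-q$ while reading $\sigma_{\beta|T}$. This sequence extends to a text for $X_{\beta,1}$, a contradiction.

So width $k$ is insufficient whenever $n\ge3(T+2)$. For fixed $\eta$,
$$\log(3(T+2))=k\log(1/\rho)+O(\log^2k).$$
Hence the necessary width is at least $(1-o(1))\log n/\log(1/\rho)$. Let $\eta\to0$. ⋄

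This proves part (b). The next theorem shows what changes if the amalgam need not be exhibited. Its case $s=1$ is the collapse above $2/3$ in Meyer's Theorem 2.2.9, whose counting argument we extend.

**Theorem 2.3.3.** Let $p>1/2$, $s=\lfloor p/(2p-1)\rfloor$ and $s/(s+1)<q\le1$. Then $\mathrm{am}_{SMON}(p,q,n)=s$ for all $n\ge1$ and for $n=*$. The upper bound is achieved by an IIM.

PROOF. Regard the class preserving space of $P$ as the family $\mathcal L$. Choose $\eta<2p-1$ with $(p-\eta)/(2p-1-\eta)<s+1$.

The IIM keeps a finite weighted set of indices, initially empty, and deletes refuted indices from it. Whenever the total weight is below $p-\eta$, it replaces the set by the current unrefuted hypotheses of $P$, weighted by their probabilities. Whenever the total weight $w$ is at least $p-\eta$, it outputs the intersection of the set.

By (∗), every $L'\in\mathcal L$ containing the data includes members of the set of total weight at least $w-(1-p)>0$. So each output is the intersection of all members of $\mathcal L$ that contain the data. The outputs therefore increase. From some point on, $P$ holds a correct hypothesis with probability at least $p-\eta$, so there are only finitely many replacements. The last output is the target.

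Each minimal language in the set has weight at least $w-(1-p)$. Thus there are at most $w/(w-1+p)<s+1$ minimal languages, and the output is their intersection. An enumeration of all outputs on all finite inputs is the required hypothesis space.

For the lower bound, let $s\ge2$. A block has languages $X_1=\dots=X_s=\{a\}$. Opening adds points $x_1,\dots,x_s$, with $x_i\in X_j$ iff $i\ne j$. The only attack does nothing. A learner outputs each $X_j$ with probability $p/s$ and keeps it. Otherwise it waits until the data show an opened block and equal some $X_i$, and outputs $X_i$. It is $1$-bounded and succeeds with probability at least $\min\{p,\,p/s+1-p\}=p$.

Suppose that $Q$ has width $s-1$ and success probability $q$. Choose $\eta$ with $(q-\eta)/s>1-q$. By Lemma 1.2.3, there is an opened block on which, after some sequence $a,\dots,a$, the hypothesis contains $a$ with probability at least $q-\eta$. Each such hypothesis is a combination that omits some $X_i$, and so it contains $x_i\notin X_i$. Hence $Q$ fails on some $X_i$ with probability greater than $1-q$. ⋄

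## 2.4 Monotonic Probabilistic Learning

We first simulate a team. The simulation stores old votes, and discards them when a newer vote with a lower threshold covers them.

**Lemma 2.4.1.** Let $r\ge1$ and $(r+2)d<b$. Suppose that $b$ proper $n$-bounded IIMs are run on a text for $L$, and that all but at most $d$ are MON-successful. From their outputs one can compute, step by step, a MON-successful sequence of amalgams of width at most $br\lceil(bn)^{1/r}\rceil$.

PROOF. Number the steps at which some machine outputs a new hypothesis by $t=1,2,\dots$. There are at most $bn$ of them. For $0\le\ell\le r$, let $V_{t,\ell}$ be the set of points contained in at least $b-(\ell+1)d$ of the hypotheses held at step $t$. A missing hypothesis counts as empty.

The sets $V_{t,\ell}$ increase with $\ell$. At most $d$ machines ever withdraw an element of $L$, so
$$V_{s,\ell}\cap L\subseteq V_{t,\ell+1}\qquad(s\le t,\ \ell<r).\tag{4}$$
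At the last step $t$, we have $V_{t,\ell}=L$ for all $\ell\le r$, because $b-(r+1)d>d$.

Let $g=\lceil(bn)^{1/r}\rceil$, and let $\ell(s)$ be the largest $\ell\le r-1$ such that $g^\ell$ divides $s$. Set
$$J_t=\{s\le t\mid\ell(u)\le\ell(s)\text{ for all }u\text{ with }s<u\le t\}.$$
For $\ell<r-1$, the members of $J_t$ of level $\ell$ are multiples of $g^\ell$ that follow the last multiple of $g^{\ell+1}$. Those of level $r-1$ are multiples of $g^{r-1}$ not exceeding $g^r$. Hence $|J_t|\le rg$. At step $t$, output
$$H_t=V_{t,r}\cap\bigcup_{s\in J_t}V_{s,\ell(s)}.$$
Its width is at most $brg$. Since $t\in J_t$, the last output is $L$.

Let $x\in H_t\cap L$, with $x\in V_{s,\ell(s)}$ and $s\in J_t$. By (4),
$$x\in V_{t+1,\ell(s)+1}\subseteq V_{t+1,r}.$$
If $s\in J_{t+1}$, then $x\in H_{t+1}$. Otherwise $\ell(t+1)\ge\ell(s)+1$, so $x\in V_{t+1,\ell(t+1)}$, and again $x\in H_{t+1}$. ⋄

**Theorem 2.4.2.** Let $2/3<p<q<1$ and $r=\lceil1/(1-p)\rceil-3$. Then $\mathrm{am}_{EMON}(p,q,n)=O(n^{1/r})$.

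PROOF. We have $r\ge1$ and $1-p<1/(r+2)$. By the law of large numbers, there is $b$, depending only on $p$ and $q$, such that fewer than $b/(r+2)$ among $b$ independent runs fail with probability at least $q$. Apply Lemma 2.4.1 to these runs, with $d=\lceil b/(r+2)\rceil-1$. ⋄

For the lower bound we need Frankl's theorem on multiply intersecting families, in complementary form. We recall its short proof.

**Lemma 2.4.3** (Frankl [5]). Let $1\le d\le M\le Rd$. Let $\mathcal F$ be a family of $d$-element subsets of an $M$-element set. If no $R$ members of $\mathcal F$, repetitions allowed, cover that set, then $\mathcal F$ omits at least a fraction $d/M$ of all $d$-element subsets.

PROOF. Fix a cyclic order, and name each arc of length $d$ by its last position. If some arc is in $\mathcal F$, rotate the order so that its name is $M$, and give it also the names $M+1,\dots,Rd$. For each $i\in[d]$, the arcs named $i,i+d,\dots,i+(R-1)d$ cover the set, so one of them is omitted. Thus at least $d$ of the $M$ arcs are omitted. Average over all cyclic orders. ⋄

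**Theorem 2.4.4.** Let $1/2\le p<q<1$, and set
$$R=\begin{cases}\lceil1/(1-p)\rceil-3,&p\ge3/4,\\ \lceil1/(1-p)\rceil-1,&p<3/4.\end{cases}$$
For every $k\ge1$ there are $n=O(k^R)$ and a family in $EMON^n_{prob}(p)\setminus MON^{[k]}(q)$. The separation persists if the simulating machine has an oracle that is not Peano-complete.

PROOF. Write $p=m/(m+d)$, so that $d\le m$. Set
$$\eta=\frac{q-p}3,\quad\kappa=k\binom md,\quad T=\Big\lceil\frac{(\kappa+2)^R}\eta\Big\rceil,\quad D=\Big\lceil\frac\kappa\eta\Big\rceil.$$
We use tree blocks. Opening gives every column language a marker and adds the *step points* $x_{\beta,[C;a]}$ for all $\beta,C,a$. There are two kinds of attack.

- For $|Z|=d$, the attack $Z$ adds the points $x_{\beta,\pi}$, where not already present, for all leaves $\beta$ and all patterns $\pi=[C,Z;a,b,T]$.
- For $|W|=2d$, the attack $(\beta,W)$ adds two languages, using a new point $y$ and a marker $z$ for $U$:
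$$F=\mathrm{Path}(\beta|T)\cup\{y\},\qquad U=F\cup\{x_{\beta,[C;a]}\mid C\subseteq W,\ 1\le a\le T\}\cup\{z\}.$$

**Claim 1.** There are $m+d$ proper $(T+4)$-bounded IIMs such that at most $d$ of them fail to be MON-successful on any text for a member of the family.

*Proof of the claim.* For $j\in[m+d]$, **IIM $M_j$** applies the first applicable instruction.

(A) If a marker has appeared, output the language it marks.

(B) If $y$ has appeared and $j$ is not one of the $d$ smallest elements of $W$, output $F$.

(C) If $j\le m$ and a visible point has appeared, output $X_{u,j}$ for the longest node $u$ seen.

**end**

The bound $T+4$ is clear. We distinguish four kinds of target.

1. The block is not opened. Only the $d$ machines with $j>m$ fail.
2. The target is a column language of an opened block. All machines converge by (A). Under (C), a point $x_{\beta,\pi}$ is withdrawn only if the block undergoes an attack $Z$ with $j\in Z$. The marker of the target is never withdrawn, because no node beyond that of the target appears.
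3. The target is $F$. Only the $d$ smallest elements of $W$ fail.
4. The target is $U$. All machines converge, and (C) withdraws no point of $U$. At nodes of length at most $T$, column $j$ contains $x_{\beta,[C;a]}$ only if $j\in C$. So passing from (C) to (B) harms only the $d$ largest elements of $W$.

This proves Claim 1. Choosing $j$ at random puts the family into $EMON^{T+4}_{prob}(p)$, and $T+4=O(k^R)$.

Suppose that $Q$ witnesses membership in $MON^{[k]}(q)$. Consider an opened block on which the tree search halts. We cannot read the amalgams off the hypotheses of $Q$, so we consider all candidates.

An *explanation* assigns to every recorded hypothesis a Boolean combination of at most $k$ column languages that agrees with it on all visible points and all step points of the block. The explanation is *$Z$-safe* if, for every leaf $\beta$, the probability that a run drops some pattern $[C,Z;a,b,T]$ is at most $1-q$. There are finitely many explanations, and these properties can be decided from the results of the search.

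For a leaf $\beta$ and $|W|=2d$, say that a run *touches* $(\beta,W)$ if some $H_t$ contains a point $x_{\beta,[C;a]}$ with $C\subseteq W$.

**Claim 2.** If every $d$-element set $Z$ has a $Z$-safe explanation, then some pair $(\beta,W)$ is touched with probability greater than $2(1-q)$.

*Proof of the claim.* Fix a $Z$-safe explanation for each $Z$. Let the list of a hypothesis consist of all languages used for it in these explanations. It has at most $\kappa$ entries. Choose $\beta$ by Lemma 2.2.1.

By (1), with probability at least $q-3\eta=p$, a run has at least $\eta T$ sharp rounds. For each such run, fix a chain of length $R$. All explanations agree on the step points, so they all give the same families
$$\mathcal A_i=\{C\mid x_{\beta,[C;t_0]}\in H_{t_i}\}.$$
Let $\alpha$ be the fraction of $d$-element sets that break the chain at some $C$. For the remaining runs set $\alpha=0$. Applying Lemma 2.2.2(c) to each $Z$ with its own explanation gives
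$$\mathbb E[\alpha]\le1-q.\tag{5}$$
If none of $Z_1,\dots,Z_R$ breaks the chain, then induction from $[m]\in\mathcal A_0$ gives
$$[m]\setminus(Z_1\cup\dots\cup Z_R)\in\mathcal A_R.\tag{6}$$

First let $p<3/4$, so that $R=\lceil m/d\rceil$. Since $\emptyset\notin\mathcal A_R$, no $R$ sets that leave the chain unbroken cover $[m]$. By Lemma 2.4.3, $\alpha\ge d/m$ for every run with a chosen chain. Hence $\mathbb E[\alpha]\ge pd/m=1-p$, contradicting (5). So in this case the premise of the claim never holds.

Now let $p\ge3/4$, and set $M=m-2d$. Then $R=\lceil m/d\rceil-2$ and $d\le M\le Rd$. Let $\xi$ be the fraction of $2d$-element sets $W$ that contain a member of $\mathcal A_R$, with $\xi=0$ for runs without a chosen chain.

If $W$ contains no member of $\mathcal A_R$, then by (6) no $R$ sets that leave the chain unbroken cover $[m]\setminus W$. By Lemma 2.4.3, at least a fraction $d/M$ of the $d$-element subsets of $[m]\setminus W$ break the chain. Choosing $W$ uniformly, and then $Z$ uniformly outside $W$, produces a uniform $Z$. Hence every run with a chosen chain satisfies $\alpha\ge(1-\xi)d/M$, that is, $M\alpha+d\xi\ge d$. With (5) and $dp=m(1-p)$, we obtain
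$$d\,\mathbb E[\xi]\ \ge\ m(1-p)-(m-2d)(1-q)\ >\ 2d(1-q).$$
A run touches $(\beta,W)$ whenever $W$ contains a member of $\mathcal A_R$. Averaging over $W$ proves Claim 2.

The rule names a set $Z$ without a $Z$-safe explanation, if there is one. Otherwise it names a pair $(\beta,W)$ as in Claim 2. Take a block given by Lemma 1.2.3.

Suppose that the attack is $Z$. Then the block has only column languages. Since $Q$ has width $k$, there is an explanation that agrees with the recorded hypotheses at every point of the block. It is not $Z$-safe. Hence, for some $\beta$, with probability greater than $1-q$, $Q$ withdraws a point $x_{\beta,\pi}\in X_{\beta,1}$ while reading $\sigma_{\beta|T}$. This contradicts its success on $X_{\beta,1}$.

Suppose that the attack is $(\beta,W)$. Extend $\sigma_{\beta|T}$ to a text for $F$. For every $q'<q$, the hypothesis after a sufficiently long initial segment is $F$ with probability at least $q'$. Together with Claim 2, this yields a segment on which, with probability greater than $1-q$, $Q$ first includes a point of $U\setminus F$ and later holds the hypothesis $F$. This segment extends to a text for $U$, on which all these runs violate monotonicity. This is again a contradiction. ⋄

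For $p\ge3/4$, Theorems 2.4.2 and 2.4.4 give part (c) of the Main Theorem. For $2/3<p<3/4<q$, we have $r=1$, and the families for the probability $3/4$ supply the linear lower bound. For $2/3<p<q\le3/4$, Theorem 2.4.4 gives $\Omega(n^{1/3})$.

# 3 Consequences for Teams, Hierarchies and Oracles

The polynomial bound already holds for a fixed finite team.

**Corollary 3.1.** Let $3/4\le a/b<1$ and $r=\lceil b/(b-a)\rceil-3$. Consider the families for which, on every text for a member, at least $a$ out of $b$ fixed proper $n$-bounded IIMs are MON-successful. Width $\Theta(n^{1/r})$ is sufficient, and in the worst case necessary, to learn such a family monotonically by one IIM.

PROOF. Use Lemma 2.4.1, and the proof of Theorem 2.4.4 with $m=a$ and $d=b-a$. ⋄

For example, merging four monotonic learners, three of which succeed, requires width linear in their number of mind changes.

Meyer separated the class preserving monotonic hierarchy at certain probabilities in $[4/5,1]$ (Theorem 2.2.4 of [12]). She conjectured that this hierarchy and the proper one are dense on $[0,1]$. We obtain this on the upper half of the interval.

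**Corollary 3.2.** For all reals $1/2\le p<q\le1$, we have $EMON_{prob}(p)\not\subseteq MON_{prob}(q)$.

PROOF. Choose rationals $p\le p'<q'<q$, and apply Theorem 2.4.4 with $k=1$. ⋄

After Theorem 3.1.13 of [12], Meyer conjectured that Peano-completeness is not necessary for replacing the coin in proper strong-monotonic learning. This conjecture is false.

**Corollary 3.3.** Let $2/3<p<1$. Every family in $ESMON_{prob}(p)$ is properly strong-monotonically identifiable by an IIM with oracle $B$ if and only if $B$ is Peano-complete.

PROOF. Sufficiency is Theorem 3.1.13 of [12]. For necessity, apply Theorem 2.3.2 to rationals $p\le p'<q<1$, and note that a proper learner has width $1$. ⋄

Thus, for proper strong-monotonic learning with rational $2/3<p<q<1$, an oracle has only two possible effects on the amalgamation complexity. It either reduces the width to $1$, or it leaves the asymptotic value in (b) unchanged, including the leading constant.

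# Summary and Conclusions

Above Meyer's thresholds, unrestricted amalgamation removes the coin under all three constraints. Counting the amalgamated languages separates them. In the proper case, and in the ranges of the Main Theorem, the price of reliability is constant for conservative learning, logarithmic for strong-monotonic learning and polynomial for monotonic learning. In the latter two cases, without a bound on mind changes, no fixed width guarantees any gain in probability at all.

Two questions remain open. We have not determined the exponent for monotonic learning when $2/3<p<q\le3/4$. We have also not determined the exact gain from width $k$ for conservative learning with $p<1/2$.
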